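# Convex-Cost Dispatch over Lossy Networks with Constant Line Gains Reduces to Polynomially Many Single-Price Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study economic dispatch with convex Lipschitz costs and finite generator and line limits, on an arbitrary network whose losses are described by constant line gains. We prove that this problem can be solved exactly with polynomially many arithmetic operations and polynomially many exact calls to the classical single-price dispatch computation. The bounds depend only on the numbers of buses and lines, not on the costs, gains, or limits. The result holds whenever each column of the balance matrix has at most two nonzero entries. For every other rational matrix, no finite reduction of this kind exists. For the line-gain model, we also show that a coordinating bus that sees only marginal costs can locate an optimal injection vector at a geometric rate independent of the costs, provided that the number of consecutive packet drops is bounded.

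Keywords: economic dispatch, lossy networks, generalized flows, strongly polynomial algorithms, packet drops

## 1. Introduction

A microgrid operator must choose the outputs of its distributed energy resources (DERs) so that the loads are served at least cost and no line is overloaded. If the network is summarized by one balance equation, the answer is classical: all units respond to a single price, adjusted by penalty factors, and this price solves one monotone scalar equation [2]. Line limits split the network into groups of buses with separate prices, and there are exponentially many possible groupings. Zholbaryssov, Fooladivanda, and Domínguez-García [1] formulate this problem for lossy AC microgrids, with general convex costs and a constant gain on each line. They give a subgradient method that tolerates packet drops and converges asymptotically. Their formulation raises a basic question: how much harder is the lossy, constrained problem than the classical one?

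Without losses, the answer is known. The possible injections form a base polytope, and the decomposition method of Fujishige [3] and Groenevelt [4] reduces the problem to a short sequence of single-price problems and minimum cuts. Végh [5] gives an oracle-based strongly polynomial framework for lossless flows with convex arc costs. Gains destroy the structure on which these methods rely. With gains and general convex costs, the available algorithms are approximate (see, e.g., [6–8]), and the scaling method of [9] depends on the subdeterminants of the constraint matrix. Exact algorithms with data-independent operation counts exist for linear generalized flows [10–12], and have recently been reported for all linear programs [13]. Separable quadratic costs have been treated with a bound that depends on the constraint matrix [14]. These exact results need either a lossless network or costs of a special algebraic form.

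In this work, we remove both restrictions at once. Theorem 1 reduces the problem of [1], for all the costs allowed there, to polynomially many single-price computations. Theorem 2 shows that the class of matrices covered cannot be enlarged. Theorem 3 gives a version that uses only marginal costs and runs over the unreliable links considered in [1].

The reduction has three steps. First, we rewrite the dual problem so that every constraint compares two prices. Second, we compute the quantity that each pair of nodes would trade in isolation. We round every supply curve down to a grid built from these quantities, which yields a linear program. Third, we prove that the most valuable trade in this linear program identifies a constraint that is tight at a true optimum. This holds even though the prices of the linear program can be wrong by an arbitrarily large factor.

Progress by contracting tight constraints goes back to Tardos [15] and Orlin [16]. Measuring generalized flows in units of money is standard, and our one-sided price bound plays the role of the safe labelings of Olver and Végh [11]. The new ingredients are the pairwise grids and the estimate in Proposition 3.

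## 2. Preliminaries

In this section, we describe the network, the dispatch problem, and the means of computation and communication.

### 2.1. Physical Layer

The network is a connected graph with $n$ buses, $\ell$ oriented lines, and diameter $\delta$. Let $\nu=n+\ell$. A flow $\phi_e$ on line $e=(i,j)$ withdraws $\phi_e$ at bus $i$ and delivers $\alpha_e\phi_e$ at bus $j$, where $0<\alpha_e\le1$. The injections are therefore $P=M\phi$, where column $e$ of $M$ has entries $M_{ie}=1$ and $M_{je}=-\alpha_e$ and is zero elsewhere. We call this the *line-gain model* and write $\underline\alpha=\min_e\alpha_e$. As in [1], it imposes no phase-angle constraints around loops.

In Section 3, we allow other real $n\times\ell$ matrices $M$, and still refer to their rows and columns as buses and lines.

### 2.2. Security-Constrained Economic Dispatch

The problem of interest, called DOD1 in [1], is

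$$
\textbf{ED}:\quad \min_{P,\phi}\ \sum_{i=1}^n f_i(P_i)\quad\text{subject to}\quad P=M\phi,\quad \underline P\le P\le\overline P,\quad \underline\phi\le\phi\le\overline\phi .
$$

All limits are finite, and each $f_i$ is convex and Lipschitz on $[\underline P_i,\overline P_i]$. A fixed load has $\underline P_i=\overline P_i$. The costs need not be monotone, differentiable, or strictly convex.

For a price $\pi\in\mathbb R$, let

$$
f_i^*(\pi)=\max\{\pi p-f_i(p):\underline P_i\le p\le\overline P_i\},
$$

and let $S_i(\pi)=\partial f_i^*(\pi)$ be the interval of maximizers. Given a list $\mathcal L$ of pairs $(i,w)$ with $w\ne0$, in which each bus occurs at most twice, define the aggregate supply

$$
A_{\mathcal L}(t)=\sum_{(i,w)\in\mathcal L}w\,S_i(wt),\qquad t\ge0 .
$$

A *single-price query* is either of the following.

- **(Q1)** Given $\mathcal L$ and $t$, return the endpoints of $A_{\mathcal L}(t)$.
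- **(Q2)** Given $\mathcal L$ and $d$, return the least $t\ge0$ with $\max A_{\mathcal L}(t)\ge d$, or report that there is none.

Query (Q2) is the equal-incremental-cost computation with penalty factors $1/w$. Some primitive of this kind is unavoidable, since arithmetic alone cannot solve the problem exactly even with one balance equation (see also [17]).

An *algorithm* starts from $M$, the limits, and rational constants. It uses single-price queries and exact *operations*, namely $+,-,\times,/$ and comparisons. We rely on the following result.

**Fact 1** ([12])**.** A linear program with at most two nonzero entries in each column of its constraint matrix can be solved with a number of operations polynomial in its dimensions. Bounds on the variables are allowed. Optimal primal and dual solutions are returned when they exist.

### 2.3. Cyber Layer

Communication matters only in Section 4. As in [1], each line carries a communication link that delivers a message in each direction at least once in any $B$ consecutive periods. In addition, we assume that the buses have distinct identifiers and that one of them is designated as coordinator. A message may contain polynomially many numbers.

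## 3. Exact Dispatch from Single-Price Problems

In this section, we construct the reduction and then determine its limits.

### 3.1. The Price Problem

Consider a directed graph with $N$ nodes and positive arc gains $\gamma_a$, in which no directed cycle has a product of gains greater than one. Each node $i$ has a *supply curve* $s_i:[0,\infty)\to\mathbb R$. This curve is nondecreasing, right-continuous, and equal to a constant $s_i(\infty)$ for large arguments. The *price problem* is

$$
\textbf{PP}:\quad\min_{\lambda\ge0}\ G(\lambda):=\sum_i\int_0^{\lambda_i}s_i(t)\,dt
\quad\text{subject to}\quad\lambda_i\ge\gamma_a\lambda_j\ \text{ for every arc }a=(i,j).
$$

We call PP *admissible* if it has a minimizer and each $s_i$ equals $\max A_{\mathcal L_i}$ plus a known constant, where each bus occurs at most twice in all the lists $\mathcal L_i$ together.

**Proposition 1.** Suppose that ED is feasible and each column of $M$ has at most two nonzero entries. Then ED reduces to an admissible price problem with $N\le2\nu+2$, followed by $n$ queries and one linear program covered by Fact 1.

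*Proof.* Zero columns can be ignored. To complete the columns with one nonzero entry, add one bus with zero cost and sufficiently wide limits, and place a 1 in its row. Thus, column $e$ has nonzero entries $a_e$ and $-b_e$ in two rows $i$ and $j$.

The costs extend to finite convex functions on $\mathbb R$, and the constraints are affine. Hence there is no duality gap, and the dual function

$$
\sum_i f_i^*(\pi_i)+\sum_e\ \max_{\underline\phi_e\le\phi_e\le\overline\phi_e}\phi_e\,(b_e\pi_j-a_e\pi_i) \tag{1}
$$

has a minimizer [18, Theorem 28.2]. Given any minimizer $\pi$, the optimal dispatches are the feasible points for which $P_i\in S_i(\pi_i)$ and each $\phi_e$ attains its maximum in (1). These conditions only tighten the bounds on the variables, so Fact 1 produces such a point. It remains to minimize (1).

The term of line $e$ equals

$$
\overline\phi_eb_e\pi_j-\underline\phi_ea_e\pi_i-(\overline\phi_e-\underline\phi_e)\min\{a_e\pi_i,\,b_e\pi_j\}.
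$$

Replace the minimum by a new variable $\pi_e$ subject to $\pi_e\le a_e\pi_i$ and $\pi_e\le b_e\pi_j$. The objective becomes $\sum_kh_k(\pi_k)$, where $k$ ranges over buses and lines. Here $h_k$ is $f_k^*$ plus a linear function for a bus, and is linear for a line.

Next, we double the variables, as is usual for systems with two variables per inequality [19]. Introduce $\lambda_{k,+},\lambda_{k,-}\ge0$, with objective term

$$
h_k(\lambda_{k,+})+h_k(-\lambda_{k,-})-h_k(0).
$$

Replace each constraint $\pi_e\le\kappa\pi_k$, where $\kappa$ has sign $\varsigma$, by

$$
\lambda_{e,+}\le|\kappa|\,\lambda_{k,\varsigma},\qquad |\kappa|\,\lambda_{k,-\varsigma}\le\lambda_{e,-}.
$$

The positive and negative parts of a feasible $\pi$ satisfy these constraints and give the same objective value. Conversely, a feasible $\lambda$ gives a feasible $\pi_k=\lambda_{k,+}-\lambda_{k,-}$ whose value is no larger, because convexity implies

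$$
h_k(u-u')+h_k(0)\le h_k(u)+h_k(-u'),\qquad u,u'\ge0 .
$$

Thus the doubled problem has a minimizer, and each of its minimizers yields a minimizer of (1).

Up to a constant, the doubled problem is a price problem whose curves are the right derivatives of $h_k(\pm t)$. They have the required form, and are eventually constant because the costs are Lipschitz. Every arc either enters a node $(e,+)$, which has no outgoing arc, or leaves a node $(e,-)$, which has no incoming arc. Hence there are no directed cycles. □

Call $(i,j)$ a *pair* if $i\neq j$ and there is a directed path from $i$ to $j$. Let $\Gamma_{ij}$ be the largest product of gains along such a path, and set $\Gamma_{ii}=1$. The Floyd–Warshall algorithm computes these numbers. The condition on cycles gives $\Gamma_{ik}\Gamma_{kj}\le\Gamma_{ij}$.

The arc constraints are equivalent to $\lambda_i\ge\Gamma_{ij}\lambda_j$ for all pairs. A pair is *tight* if equality holds. A *flow* is a vector $x\ge0$ indexed by pairs, with net outflows

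$$
p_i(x)=\sum_jx_{ij}-\sum_j\Gamma_{ji}x_{ji}.
$$

It is *direct* if no node both sends and receives. We write $s_i(t-)$ for left limits and set $s_i(0-)=-\infty$.

**Proposition 2.** A feasible $\lambda$ minimizes PP if and only if some flow $x$, positive only on tight pairs, satisfies

$$
s_i(\lambda_i-)\le p_i(x)\le s_i(\lambda_i)\quad\text{for all }i. \tag{2}
$$

Such a flow can be made direct with polynomially many operations.

*Proof.* The first assertion states the Karush–Kuhn–Tucker conditions, which are necessary and sufficient here.

For the second, process the nodes $k$ in turn. While there are entries $x_{ik},x_{kj}>0$, let $\xi=\min\{x_{ik},x_{kj}/\Gamma_{ik}\}$. Subtract $\xi$ from $x_{ik}$ and $\Gamma_{ik}\xi$ from $x_{kj}$. If $i\ne j$, add $\xi\Gamma_{ik}\Gamma_{kj}/\Gamma_{ij}$ to $x_{ij}$.

Only $p_i$ can change, and it changes by $\xi(\Gamma_{ik}\Gamma_{kj}/\Gamma_{ij}-1)\le0$. The relation

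$$
\lambda_i=\Gamma_{ik}\Gamma_{kj}\lambda_j\le\Gamma_{ij}\lambda_j\le\lambda_i
$$

shows that any new entry is on a tight pair, and that the change is zero if $\lambda_i>0$. Hence (2) is preserved. Each step removes a positive entry at $k$, and no step creates a new sender or a new receiver. □

### 3.2. Pairwise Quantities and Block Offers

Fix an admissible price problem. For a pair $(i,j)$, define

$$
\sigma(t)=s_i(\Gamma_{ij}t),\qquad d(t)=-s_j(t)/\Gamma_{ij}.
$$

These are the supply of $i$ and the demand of $j$, both measured at $i$, when the pair is tight and the price at $j$ is $t$. Let $t_0$ be the least $t\ge0$ with $\sigma(t)\ge d(t)$, and set

$$
q_{ij}=\min\{\sigma(t_0),\,d(t_0-)\}.
$$

If there is no such $t$, set $t_0=\infty$ and $q_{ij}=s_i(\infty)$. By monotonicity, $\sigma(t)\le q_{ij}\le d(t)$ for $t<t_0$, and $d(t)\le q_{ij}\le\sigma(t)$ for $t\ge t_0$. Thus

$$
q_{ij}\ \text{ lies between }\ s_i(\Gamma_{ij}t)\ \text{ and }\ -s_j(t)/\Gamma_{ij}\quad\text{for every }t\ge0. \tag{3}
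$$

Let $K=3N^2$. We give each node $i$ a set $Q_i$ of *levels*, initially $\{0,s_i(0),s_i(\infty)\}$. For each pair $(i,j)$ and each $k=0,1,\dots,NK$, we add

$$
\frac kK\,q_{ij}\ \text{ to }Q_i,\qquad -\frac kK\,\Gamma_{ij}q_{ij}\ \text{ to }Q_j. \tag{4}
$$

There are $O(N^5)$ levels in total. Round each curve down:

$$
\hat s_i(t)=\max\{l\in Q_i:l\le s_i(t)\}.
$$

Rounding preserves order and fixes the levels $q_{ij}\in Q_i$ and $-\Gamma_{ij}q_{ij}\in Q_j$. Therefore, (3) also holds with $\hat s$ in place of $s$.

Let $c_i(l)=\min\{t\ge0:s_i(t)\ge l\}$, and let $l_{i0}<l_{i1}<\cdots$ be the levels in $[s_i(0),s_i(\infty)]$. Consider the linear program

$$
\begin{aligned}
\min_{x,z}\quad&\sum_i\sum_{h\ge1}c_i(l_{ih})\,z_{ih}\\
\text{subject to}\quad&p_i(x)\le l_{i0}+\sum_{h\ge1}z_{ih}\quad\text{for all }i,\\
&x\ge0,\qquad0\le z_{ih}\le l_{ih}-l_{i,h-1}.
\end{aligned} \tag{5}
$$

Each block of supply is thus offered at the marginal cost of its upper end. The program is covered by Fact 1, and its data require $O(N^5)$ queries. Its objective is nonnegative. It is feasible, since we can fill all the blocks and take the flow that Proposition 2 associates with a minimizer of PP.

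Let $\hat x$ be an optimal flow, and let $\hat\lambda\ge0$ be optimal multipliers of the node constraints. By complementary slackness, $\hat\lambda$ and $\hat x$ satisfy the conditions of Proposition 2 for the curves $\hat s_i$. Hence $\hat\lambda$ minimizes the corresponding objective $\hat G$.

Make $\hat x$ direct. Then visit the pairs in turn, and decrease each $\hat x_{ij}$ as far as nonnegativity and (2), for $\hat s$, allow. This only lowers the net outflows of senders and raises those of receivers, so a bound that stops a decrease remains attained. Writing $\hat p_i=p_i(\hat x)$, we obtain

$$
\hat x_{ij}>0\quad\Longrightarrow\quad\hat p_i=\hat s_i(\hat\lambda_i-)\ \text{ or }\ \hat p_j=\hat s_j(\hat\lambda_j). \tag{6}
$$

Define the value of each trade and the net revenue of each node by

$$
y_{ij}=\hat\lambda_i\hat x_{ij},\qquad v_k=\hat\lambda_k\hat p_k=\sum_jy_{kj}-\sum_iy_{ik}. \tag{7}
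$$

The last equality holds because $\hat x$ uses only tight pairs. Let $W=\max_k|v_k|$.

Finally, PP has a minimizer $\lambda^*\le\hat\lambda$. Indeed, its feasible set is closed under componentwise minimum $\wedge$ and maximum $\vee$. For any minimizer $\mu$, the inequalities $s_i\ge\hat s_i$ give

$$
G(\mu)-G(\mu\wedge\hat\lambda)\ \ge\ \hat G(\mu)-\hat G(\mu\wedge\hat\lambda)\ =\ \hat G(\mu\vee\hat\lambda)-\hat G(\hat\lambda)\ \ge\ 0 .
$$

We fix $\lambda^*=\mu\wedge\hat\lambda$.

### 3.3. Identifying a Tight Pair

The grids (4) may be very coarse near the optimal quantities. Nevertheless, we show that little value can flow into a set of nodes whose prices are overestimated by a larger factor than the rest.

**Proposition 3.** Let $0<\tau\le1$ and $r_k=s_k(\lambda_k^*)$. Define

$$
T=\{k:\lambda_k^*<\tau\hat\lambda_k\},\qquad T^-=\{k\in T:r_k<0\},\qquad T^+=T\setminus T^- .
$$

Let $U=\max_{j\in T^-}\hat\lambda_j|r_j|$, with $U=0$ if $T^-$ is empty. Then

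$$
U\le2W\qquad\text{and}\qquad\sum_{i\notin T,\ j\in T}y_{ij}\le\frac WN .
$$

*Proof.* Since $\hat s_k(\hat\lambda_k-)\le\hat p_k$, we have

$$
l\in Q_k,\quad 0\le t<\hat\lambda_k,\quad l\le s_k(t)\quad\Longrightarrow\quad l\le\hat p_k. \tag{8}
$$

In particular, for $k\in T$, every level that is at most $r_k$ is at most $\hat p_k$. Note also that $\hat\lambda_k>0$ on $T$.

*Step 1: trades are bounded by the pairwise quantities.* We claim that

$$
y_{ij}>0\quad\Longrightarrow\quad y_{ij}\le\hat\lambda_iq_{ij}. \tag{9}
$$

Here $\hat\lambda_i=\Gamma_{ij}\hat\lambda_j>0$. In the first case of (6), take $t$ slightly smaller than $\hat\lambda_j$. In the second, take $t=\hat\lambda_j$. The rounded curves are step functions, so in both cases

$$
\hat s_i(\Gamma_{ij}t)\ge\hat p_i,\qquad\hat s_j(t)\le\hat p_j .
$$

By (3) for $\hat s$, and because $\hat x$ is direct, $q_{ij}\ge\min\{\hat p_i,-\hat p_j/\Gamma_{ij}\}\ge\hat x_{ij}$. This proves (9).

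*Step 2: buyers.* We claim that

$$
v_j+\hat\lambda_j|r_j|\ge-W/K\qquad\text{for }j\in T^-. \tag{10}
$$

This is clear if $\hat p_j\ge r_j$, so suppose that $\hat p_j<r_j<0$. Choose $i$ with $y_{ij}\ge|v_j|/N$, and put $\bar q=\Gamma_{ij}q_{ij}$. By (9), $\hat\lambda_j\bar q\ge|v_j|/N$, and hence

$$
-N\bar q\le\hat p_j<r_j<0 .
$$

By (4), $Q_j$ contains a level in $(r_j-\bar q/K,\,r_j]$. Thus $\hat p_j\ge r_j-\bar q/K$ by (8), and it suffices to prove that $\hat\lambda_j\bar q\le W$.

Apply (3) at $t=\lambda_j^*$. Either $\bar q\le|r_j|$ or $q_{ij}\le s_i(\Gamma_{ij}\lambda_j^*)$. In the first case, $\hat\lambda_j\bar q\le|v_j|\le W$. In the second, $\Gamma_{ij}\lambda_j^*<\hat\lambda_i$ and $q_{ij}\in Q_i$, so (8) gives $q_{ij}\le\hat p_i$. Then $\hat\lambda_j\bar q=\hat\lambda_iq_{ij}\le v_i\le W$.

*Step 3: sellers.* Let $x^*$ be a direct flow associated with $\lambda^*$ by Proposition 2. Each $j\in T^-$ receives at least $|r_j|$ under $x^*$. Scale down the entries that enter $T^-$, and set all the others to zero, to obtain $x\le x^*$ with

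$$
\sum_i\Gamma_{ij}x_{ij}=|r_j|\qquad\text{for }j\in T^- .
$$

If $x_{ij}>0$, then

$$
\lambda_i^*=\Gamma_{ij}\lambda_j^*<\tau\Gamma_{ij}\hat\lambda_j\le\tau\hat\lambda_i,
\qquad 0<\sum_kx_{ik}\le p_i(x^*)\le r_i,
$$

so $i\in T^+$. Therefore, the numbers $w_i=\sum_j\hat\lambda_j\Gamma_{ij}x_{ij}$ satisfy

$$
\sum_{i\in T^+}w_i=\sum_{j\in T^-}\hat\lambda_j|r_j|. \tag{11}
$$

We claim that

$$
v_i\ge w_i-(U+W)/K\qquad\text{for }i\in T^+. \tag{12}
$$

Fix $i\in T^+$ and consider the nodes $j$ with $x_{ij}>0$. By (3) at $t=\lambda_j^*$, the number $q_{ij}$ lies between $r_i$ and $|r_j|/\Gamma_{ij}$. Both of these are at least $x_{ij}$, so $q_{ij}\ge x_{ij}$.

Let $J_1$ contain those $j$ with $q_{ij}\le r_i$, and let $J_2$ contain the rest. Let $X_1$ and $X_2$ be the sums of $x_{ij}$ over these sets, so that $X_1+X_2\le r_i$. Put $\rho_j=\Gamma_{ij}\hat\lambda_j/\hat\lambda_i\in(0,1]$, so that $w_i=\hat\lambda_i\sum_j\rho_jx_{ij}$.

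We first show that

$$
v_i\ge\hat\lambda_iX_1-W/K. \tag{13}
$$

If $J_1$ is empty, this follows from (8) applied to the level $0$. Otherwise, let $q=\max_{j\in J_1}q_{ij}$. Since $X_1\le Nq$, there is a level in $(X_1-q/K,\,X_1]$, and (8) gives $\hat p_i\ge X_1-q/K$. The level $q$ is itself at most $r_i$, so (8) also gives $\hat\lambda_iq\le v_i\le W$. This proves (13), which implies (12) if $J_2$ is empty.

If $J_2$ is nonempty, choose $j\in J_2$ with the largest $\rho_j$, and call this value $\rho$. Then

$$
0<r_i<q_{ij}\le|r_j|/\Gamma_{ij}.
$$

There is a level in $(r_i-q_{ij}/K,\,r_i]$, so $\hat p_i\ge X_1+X_2-q_{ij}/K$. Also, $\rho\hat\lambda_iq_{ij}\le\hat\lambda_j|r_j|\le U$. Hence

$$
\rho v_i\ge\rho\hat\lambda_i(X_1+X_2)-U/K .
$$

Adding $1-\rho$ times (13) gives

$$
v_i\ge\hat\lambda_i(X_1+\rho X_2)-(U+W)/K\ge w_i-(U+W)/K .
$$

*Step 4: summation.* If $y_{ij}>0$ and $i\in T$, then $\Gamma_{ij}\lambda_j^*\le\lambda_i^*<\tau\hat\lambda_i=\tau\Gamma_{ij}\hat\lambda_j$, so $j\in T$. Thus no value leaves $T$. Let $Y\ge0$ be the total value entering $T$. By (7), (11), and (12),

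$$
-Y=\sum_{k\in T}v_k\ \ge\ \sum_{j\in T^-}\big(v_j+\hat\lambda_j|r_j|\big)-|T^+|\,\frac{U+W}K. \tag{14}
$$

Suppose that $U>2W$. The summand of a node attaining $U$ is at least $U-W$, and (10) bounds the others. Since $N/K\le1/3$, the right-hand side of (14) is at least $U-W-(U+W)/3>0$. This is impossible, so $U\le2W$. Now (10) and (14) give $Y\le3WN/K=W/N$. □

**Proposition 4.** (a) If $W>0$, any pair $(a,b)$ that maximizes $y_{ab}$ is tight at $\lambda^*$.

(b) If $W=0$, put $m_k=c_k(0)$ when $\hat\lambda_k>0$, and $m_k=0$ otherwise. Then PP is minimized by

$$
\lambda_i^0=\max\Big\{m_i,\ \max_{j:\,(i,j)\text{ is a pair}}\Gamma_{ij}m_j\Big\}. \tag{15}
$$

*Proof.* (a) By (7), $y_{ab}\ge W/(N-1)>W/N$. Suppose that $\lambda_a^*>\Gamma_{ab}\lambda_b^*$, and take $\tau=\lambda_a^*/\hat\lambda_a\in(0,1]$. Since $\hat\lambda_a=\Gamma_{ab}\hat\lambda_b$, we have $a\notin T$ and $b\in T$. This contradicts Proposition 3.

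(b) Apply Proposition 3 with $\tau=1$. It gives $U=0$, so $r_k\ge0$ whenever $\lambda_k^*<\hat\lambda_k$. If instead $\lambda_k^*=\hat\lambda_k>0$, then $r_k\ge\hat p_k=0$. Hence each $m_k$ is well defined, and $m\le\lambda^*$.

The vector $\lambda^0$ is the least feasible vector above $m$, so $m\le\lambda^0\le\lambda^*$. If $\hat\lambda_k=0$, then $\lambda_k^0=\lambda_k^*=0$. Otherwise, $s_k\ge0$ on $[\lambda_k^0,\lambda_k^*]$. Thus $G(\lambda^0)\le G(\lambda^*)$. □

### 3.4. The Algorithm

To *merge* a pair $(a,b)$, substitute $\lambda_a=\Gamma_{ab}\lambda_b$ and delete node $a$. The curve of $b$ becomes $s_b(t)+\Gamma_{ab}s_a(\Gamma_{ab}t)$. The arcs at $a$ move to $b$, with the gains of incoming arcs multiplied by $\Gamma_{ab}$ and those of outgoing arcs divided by $\Gamma_{ab}$. Loops are deleted.

> **Algorithm 1: Exact solution of an admissible price problem.**
>
> 1. Compute the gains $\Gamma_{ij}$, the quantities $q_{ij}$, and the levels (4).
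> 2. Solve (5), make the flow direct, and decrease it until (6) holds. Compute $y$ and $W$.
> 3. If $W>0$, merge a pair with the largest $y_{ab}$ and return to step 1.
> 4. If $W=0$, compute $\lambda^0$ from (15), undo the substitutions, and stop.

**Theorem 1.** Suppose that each column of $M$ has at most two nonzero entries, the limits are finite, and the costs are convex and Lipschitz. There is a deterministic algorithm that either detects infeasibility of ED or returns an exact optimal dispatch and optimal bus prices. It uses $O(\nu^6)$ single-price queries and a number of operations bounded by a polynomial in $\nu$ alone.

*Proof.* Test feasibility using Fact 1. If ED is feasible, apply Proposition 1 and run Algorithm 1.

We check that merging preserves admissibility. The vector $\hat\lambda$ remains feasible and is positive at the merged node. Therefore, every cycle through that node has a product of gains at most one, and the deleted loops are redundant. The other cycles are unchanged. The new curve has the required form, with the weights of $\mathcal L_a$ multiplied by $\Gamma_{ab}$ and appended to $\mathcal L_b$. By Proposition 4(a), $\lambda^*$ satisfies the substitution. So the merged problem has a minimizer, and each of its minimizers extends to a minimizer of the previous problem.

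Each merge removes a node, and $W=0$ when only one node remains. Hence there are $O(\nu)$ rounds, and the output is optimal by Proposition 4(b). A round uses $O(\nu^5)$ queries, one program (5) with $O(\nu^5)$ variables, and polynomially many other operations. Fact 1 completes the count. □

Theorem 1 also covers multi-period dispatch with the linear model of lossy storage. Charging, discharging, and carrying energy to the next period each contribute a column with two nonzero entries.

### 3.5. Necessity of the Condition on the Columns

We now prove the converse by an algebraic-degree argument of the kind used in [20].

**Theorem 2.** Let $M$ be a rational matrix with a column that has at least three nonzero entries. There are rational limits and convex Lipschitz costs for which ED is feasible, but no algorithm finds an optimal dispatch with finitely many operations and single-price queries.

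*Proof.* Let column $e$ be nonzero in rows 1, 2, and 3. Fix all other flows at zero, let $\phi=\phi_e\in[0,1]$, and let $P_i$ range between $0$ and $M_{ie}$. For $i\le3$, set $f_i(P_i)=F_i(P_i/M_{ie})$, where

$$
F_1(\phi)=\tfrac23\phi^{3/2},\qquad F_2(\phi)=\tfrac23(\phi+3)^{3/2},\qquad F_3(\phi)=\tfrac12(\phi-2)^2 .
$$

All other costs are zero.

The endpoints of each $S_i$ are piecewise polynomials of degree at most two. Their coefficients and breakpoints are constructible, that is, obtainable from the rationals by arithmetic and square roots. On constructible inputs, the answer to (Q1) is constructible. So is a numerical answer to (Q2), which is zero, a breakpoint, or a root of a nonconstant polynomial of degree at most two with constructible coefficients. Hence every number that an algorithm computes is constructible.

The unique optimal $\phi$ lies in $(0,1)$ and solves $\sqrt\phi+\sqrt{\phi+3}+\phi=2$. With $u=\sqrt\phi$, this gives

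$$
0=(2-u-u^2)^2-u^2-3=(u+1)(u^3+u^2-5u+1).
$$

The cubic has no rational root, so $u$ has degree three over $\mathbb Q$. The degree of a constructible number is a power of two. Thus $u$ is not constructible, and neither is $\phi$ nor $P_1$. □

## 4. Dispatch from Marginal Costs Under Packet Drops

In this section, we return to the line-gain model and dispense with single-price queries. A bus only has to report a marginal cost, meaning a subgradient of $f_i$, at a requested output. Let $D=\max_i(\overline P_i-\underline P_i)$.

Divide each nondegenerate interval $[\underline P_i,\overline P_i]$ into $R$ equal cells. Let $\tilde f_i$ be a convex piecewise-linear function whose slope on each cell is the marginal cost at the midpoint of that cell. The next result adapts the proximity argument of [9]. Its bound involves only $\underline\alpha$, however close to one the gains around loops may be.

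**Proposition 5.** If $(\tilde P,\tilde\phi)$ is optimal for the costs $\tilde f_i$, then ED has an optimum $(P^*,\phi^*)$ with

$$
\|P^*-\tilde P\|_\infty\le\nu\,\underline\alpha^{\,1-n}D/R .
$$

*Proof.* Choose an optimum that minimizes $\|P^*-\tilde P\|_1$. The difference $(P^*-\tilde P,\phi^*-\tilde\phi)$ is a sum of at most $\nu$ vectors of minimal support in the subspace $\{(P,\phi):P=M\phi\}$, each agreeing in sign with the difference [21, Chapter 10]. Let $(z,\psi)$ be one of them, with $z\ne0$.

By minimality, the lines in its support form a connected graph, say on $k$ buses, and the support has at most $k+1$ elements. At least $k-1$ of these are lines, so $z$ has at most two nonzero entries. If it has two, the lines form a tree whose leaves all carry nonzero entries of $z$. This tree is a path, and the two entries differ in magnitude by a factor of at most $\underline\alpha^{\,1-n}$.

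Suppose that every nonzero entry of $z$ exceeds $D/R$ in magnitude. For small $\xi>0$, both $(\tilde P,\tilde\phi)+\xi(z,\psi)$ and $(P^*,\phi^*)-\xi(z,\psi)$ are feasible. If $z_i>0$, then $P_i^*-\xi z_i$ lies to the right of the midpoint that defines the right slope of $\tilde f_i$ at $\tilde P_i$. The symmetric statement holds if $z_i<0$. By convexity,

$$
\sum_i\big[f_i(P_i^*)-f_i(P_i^*-\xi z_i)\big]\ \ge\ \sum_i\big[\tilde f_i(\tilde P_i+\xi z_i)-\tilde f_i(\tilde P_i)\big]\ \ge\ 0 .
$$

Thus $P^*-\xi z$ is optimal and closer to $\tilde P$, a contradiction. Hence $\|z\|_\infty\le\underline\alpha^{\,1-n}D/R$, and summing over the decomposition proves the claim. □

**Theorem 3.** Let ED be a feasible instance of the line-gain model, and let $0<\varepsilon<1$. Under the assumptions of Section 2.3, the buses can obtain a feasible dispatch with $\|P-P^*\|_\infty\le\varepsilon D$ for some optimal $P^*$. The numbers of operations and marginal-cost evaluations are at most

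$$
\mathrm{poly}(\nu)\,\log\frac{2}{\underline\alpha\,\varepsilon},
$$

and the number of communication periods is at most $B$ times a bound of the same form. The polynomials are independent of the costs, gains, and limits.

*Proof.* Take the least $R$ of the form $2^r-1$ with $R\ge\nu\,\underline\alpha^{\,1-n}/\varepsilon$. Then $r=O(\nu\log(2/(\underline\alpha\varepsilon)))$. The coordinator collects the network data and applies Theorem 1 to the costs $\tilde f_i$, without tabulating them. Proposition 5 gives the accuracy. It remains to answer the queries and count the periods.

Query (Q1) takes binary searches among the slopes. Apart from trivial cases, (Q2) is a weighted selection problem in $O(n)$ sorted lists of length $R$ (cf. [22]). The list of $(i,w)$ consists of the slopes of $\tilde f_i$ divided by $w$, each with weight $|w|(\overline P_i-\underline P_i)/R$. With ties broken by position, the target is the first entry at which the cumulative weight reaches a known number $d'$. The answer to the query is the positive part of the target.

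Keep a range of live entries in each list. While at least two ranges are nonempty, let $u$ and $u'$ be the largest and smallest of their middle entries. Let $Z$ be the total weight of the entries already discarded as below the target and of the live entries up to and including the middles, omitting $u$.

- If $Z\ge d'$, the target is below $u$, since otherwise every counted entry would be strictly below the target. Discard $u$ and the entries above it in its list.
- If $Z<d'$, the target is above $u'$, since otherwise every entry up to the target would be counted. Discard $u'$ and the entries below it in its list.

Each step halves a range, and the last nonempty range is searched by bisection. Thus a query costs $\mathrm{poly}(\nu)\,r$ evaluations and operations.

For communication, the coordinator numbers its requests. In every period, each bus retransmits the latest request it knows, together with the replies to that request it has received. Information advances at least one hop every $B$ periods, so a request is answered within $2B\delta$ periods. The network data and the final set-points are transmitted in the same way. □

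## 5. Numerical Example

We illustrate Algorithm 1 on an instance that can be solved by hand. There are three nodes, an arc $(1,2)$ with gain $1$, and an arc $(3,2)$ with gain $1/2$. For $0<\zeta<1/26$, let

$$
s_1(t)=1,\qquad s_2(t)=-(1+\zeta),\qquad s_3(t)=\min\{e^t-1,\,4\}.
$$

Node 3 must produce $2\zeta$ to cover the shortfall, so its optimal price is $\ln(1+2\zeta)$.

In the first round, $K=27$, $q_{12}=1$, and $q_{32}=2(1+\zeta)$. The first block of node 3 has size $2(1+\zeta)/27$ and price $c=\ln(1+2(1+\zeta)/27)\approx0.07$. Program (5) buys part of this block and returns $\hat\lambda=(2c,2c,c)$. As $\zeta\to0$, these prices exceed the optimal ones by an unbounded factor. Nevertheless, $y_{12}=2c$ exceeds $y_{32}=2\zeta c$, and the pair $(1,2)$ is correctly merged.

The merged node has constant supply $-\zeta$. In the second round, the pairwise quantity is therefore $2\zeta$, and the grid moves directly to the scale of the shortfall. After the second merge, (15) gives $\lambda_1=\lambda_2=2\lambda_3=2\ln(1+2\zeta)$. Three rounds suffice, however small $\zeta$ is.

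## 6. Conclusion

For convex Lipschitz costs, line limits and constant line gains make economic dispatch only polynomially harder than the classical single-price problem, with a polynomial that does not depend on the data. Among rational balance matrices, those with at most two nonzero entries per column are exactly the ones that admit a finite reduction for all such costs and all limits.

The polynomials have high degree, and we make no claim about practical speed. The implementation in Section 4 uses a coordinator, unlike the peer-to-peer method of [1]. Our proof does not cover flow-dependent gains or charges on line flows.

## References

[1] M. Zholbaryssov, D. Fooladivanda, A. D. Domínguez-García, Resilient distributed optimal generation dispatch for lossy AC microgrids, Syst. Control Lett. 123 (2019) 47–54.

[2] L. K. Kirchmayer, Economic Operation of Power Systems, Wiley, 1958.

[3] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Math. Oper. Res. 5 (2) (1980) 186–196.

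[4] H. Groenevelt, Two algorithms for maximizing a separable concave function over a polymatroid feasible region, European J. Oper. Res. 54 (2) (1991) 227–236.

[5] L. A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, SIAM J. Comput. 45 (5) (2016) 1729–1761.

[6] P. Tseng, D. P. Bertsekas, An ε-relaxation method for separable convex cost generalized network flow problems, Math. Program. 88 (2000) 85–104.

[7] L. A. Végh, Concave generalized flows with applications to market equilibria, Math. Oper. Res. 39 (2) (2014) 573–596.

[8] Two-sparse finite-sum optimization, arXiv:2612.06765, 2026.

[9] D. S. Hochbaum, J. G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (4) (1990) 843–862.

[10] L. A. Végh, A strongly polynomial algorithm for generalized flow maximization, Math. Oper. Res. 42 (1) (2017) 179–211.

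[11] N. Olver, L. A. Végh, A simpler and faster strongly polynomial algorithm for generalized flow maximization, J. ACM 67 (2) (2020).

[12] D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, in: Proc. ACM Symp. Theory of Computing, 2024.

[13] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[14] B. Cui, H. Li, X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465, 2026.

[15] É. Tardos, A strongly polynomial minimum cost circulation algorithm, Combinatorica 5 (3) (1985) 247–255.

[16] J. B. Orlin, A faster strongly polynomial minimum cost flow algorithm, Oper. Res. 41 (2) (1993) 338–350.

[17] D. S. Hochbaum, Lower and upper bounds for the allocation problem and other nonlinear optimization problems, Math. Oper. Res. 19 (2) (1994) 390–409.

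[18] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[19] D. S. Hochbaum, N. Megiddo, J. Naor, A. Tamir, Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality, Math. Program. 62 (1993) 69–83.

[20] C. Bajaj, The algebraic degree of geometric optimization problems, Discrete Comput. Geom. 3 (1988) 177–191.

[21] R. T. Rockafellar, Network Flows and Monotropic Optimization, Wiley, 1984.

[22] G. N. Frederickson, D. B. Johnson, The complexity of selection and ranking in X + Y and matrices with sorted columns, J. Comput. System Sci. 24 (2) (1982) 197–208.
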